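# SHADOW PRICES IN CIRCUIT-SWITCHED NETWORKS WITHOUT THE INDEPENDENCE ASSUMPTION

Claude

*Autonomous unpublished manuscript*

**Abstract**

Do the shadow prices that Kelly derived from the Erlang fixed-point approximation describe the stochastic network itself? We consider fixed routing over routes of bounded length. We assume that the traffic offered to each link is at most a constant multiple both of its capacity and of one plus its single-link traffic. We show that Kelly's local equations, with the true carried traffics as coefficients, give the sensitivities of the true rate of return to traffic and to capacity, with a weighted root mean square error of order ε when ε is small. The explicit parameter ε is small if every link either is diversely routed, or has a large single-link traffic and is not critically loaded. The bound is uniform in the number of links and in the capacities, and its order is best possible. It can fail if the coefficients are taken from the Erlang fixed point.

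LOSS NETWORK; IMPLIED COSTS; DIVERSE ROUTING; CRITICAL LOADING

## 1. Introduction

A network has links $k=1,2,\dots,K$, with $C_k\ge1$ circuits on link $k$. A route is a non-empty set of links, $R$ is the set of routes, and every link lies on some route. Calls for route $r$ form a Poisson stream of rate $\nu_r>0$. A call that finds a free circuit on every link of $r$ occupies one on each for a time of unit mean, and earns $w_r$. Any other call is lost. All streams and holding times are independent. In equilibrium the numbers of calls in progress are independent Poisson variables with means $\nu_r$, conditioned on the capacity constraints.

Let $L_r$ be the exact loss probability on route $r$. The carried traffics and the rate of return are

$$\lambda_r=\nu_r(1-L_r),\qquad y_k=\sum_{r\ni k}\lambda_r,\qquad W(\nu;C)=\sum_r w_r\lambda_r .$$

For a set of links $r$, with indicator vector $1_r$, put

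$$c_r^*=W(\nu;C)-W(\nu;C-1_r),\qquad c_k^*=c^*_{\{k\}}. \tag{1.1}$$

Thus $c_k^*$ is the true value of the last circuit on link $k$. Theorem 3.1 of Kelly [11] states that

$$\frac{d}{d\nu_r}W(\nu;C)=(1-L_r)(w_r-c_r^*). \tag{1.2}$$

These exact costs involve the whole network, and they need not add along routes.

Let $E(\rho,m)=(\rho^m/m!)/\sum_{i\le m}\rho^i/i!$ be Erlang's formula. Define $\rho_k$ and $\delta_k$ by

$$y_k=\rho_k[1-E(\rho_k,C_k)],\qquad \delta_k=\rho_k[E(\rho_k,C_k-1)-E(\rho_k,C_k)],$$

and consider the local equations

$$c_k=\delta_k\sum_{r\ni k}\frac{\lambda_r}{y_k}\Big(w_r-\sum_{j\in r-\{k\}}c_j\Big),\qquad k=1,\dots,K. \tag{1.3}$$

The Erlang fixed-point approximation treats links as blocking independently. It replaces $\lambda_r$, wherever it enters the definitions of $W$ and $c$, by

$$\hat\lambda_r=\nu_r\prod_{k\in r}(1-B_k),\quad\text{where}\quad B_k=E\Big(\sum_{r\ni k}\nu_r\prod_{j\in r-\{k\}}(1-B_j),\,C_k\Big). \tag{1.4}$$

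The main theorem of [11] says that, within this approximation, (1.2) holds with $\sum_{k\in r}c_k$ in place of $c_r^*$, and that $c_k$ is the derivative of $W$ with respect to $C_k$. The adaptive scheme of [11] uses measured traffics, and so solves (1.3) as it stands. Kelly asked how the two sets of prices compare with the exact costs ([11], end of Section 3 and after (5.7)). In this paper we carry his theorem over to the exact network, with an error bound.

Write $\nu_k$ for the rate of the single-link route $\{k\}$, taken to be zero if there is no such route, and put

$$a_k=1+\nu_k,\qquad \bar\nu_k=\sum_{r\ni k}\nu_r,\qquad \nu_{jk}=\sum_{r\ni j,k}\nu_r\quad(j\ne k).$$

We assume that, for some constants $\ell,M\ge1$,

$$|r|\le\ell\quad(r\in R),\qquad \bar\nu_k\le M\min(C_k,a_k)\quad(k=1,\dots,K). \tag{1.5}$$

A link with bounded offered traffic therefore needs no single-link traffic. On a link with large offered traffic, a fixed fraction must be single-link. Define

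$$\theta_k=\max_{j\ne k}\frac{\nu_{jk}}{a_j},\qquad z_k=\frac{C_k-y_k}{\sqrt{a_k}},\qquad \varepsilon=\max_k\,\min\Big\{\theta_k,\ \min(z_k^2,z_k^{-2})+\frac1{a_k}\Big\}. \tag{1.6}$$

A small value of $\theta_k$ expresses diversity of routing: no other link sends much of its traffic through $k$. The quantity $z_k$ is the mean number of idle circuits, on the scale of Poisson fluctuations. On a large link it is large in underload, small in overload, and of order one at critical load.

Our main result, Theorem 5.4, is as follows. *If (1.5) holds and $\varepsilon\le1/(4\ell^2M)$, then for every revenue vector $w$ the solution of (1.3) satisfies*

$$\sum_r\lambda_r\Big(c_r^*-\sum_{k\in r}c_k\Big)^2+\sum_k a_k(c_k^*-c_k)^2\ \le\ \kappa\,\varepsilon^2\sum_r\lambda_rw_r^2, \tag{1.7}$$

*where $\kappa$ depends only on $\ell$ and $M$.* By (1.1) and (1.2), the two sums on the left measure the errors in Kelly's two derivative formulae. No symmetry or light traffic condition is imposed, and $K$ is arbitrary.

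Sections 2–5 contain the proof. In Section 6 we show, under the same hypotheses, that $O(\log(1/\varepsilon))$ rounds of local computation attain this accuracy, and that small errors of measurement are harmless. In Section 7 we show that the order of (1.7) cannot be improved. We also show that (1.7) is false for the prices calculated from (1.4). For the networks considered here this answers Kelly's question: measured prices are accurate, while fixed-point prices need not be.

The closest earlier work is that of Hunt [7]. He considered a fixed network whose capacities and traffics grow in proportion, as in [10]. He found that the fixed-point prices are asymptotically correct in the absence of critically loaded links, and that they can be wrong otherwise (see also [9]). Diverse routing limits, with fixed capacities and chiefly for symmetric networks, are studied in [8], [17] and [19]; for reviews see [12] and [18]. Inequality (1.7) applies to individual networks of any size. It permits links from the two regimes in one network, and it covers critical links of arbitrarily large capacity if they are diversely routed. We know of no earlier bound for implied costs with these features. It does not, however, cover large links lacking single-link traffic.

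Several of our tools are borrowed. Lemma 3.2 uses the Bochner method of [2] and [13], and its curvature criterion is that of [4], [5] and [6]. Lemma 2.2 is a set of Stein bounds of the kind found in [1] and [3]. The separable form used in Section 5 is suggested by Ott and Krishnan [16]. Example 2 adapts a construction of Lee [14] for hypergraph matchings.

## 2. The isolated link

Let $N$ be the number of busy circuits on a link of capacity $m$ offered Poisson traffic $\rho>0$. Write $B=E(\rho,m)$, $y=\mathbb EN=\rho(1-B)$, $u=m-y$ and $v=\operatorname{var}N$. For $m\ge1$ write $\delta=\rho[E(\rho,m-1)-B]$ and $\mu=\delta/y$. We display the arguments $(\rho,m)$ when necessary.

The recursion $B=\rho E(\rho,m-1)/(m+\rho E(\rho,m-1))$ and the formula $dB/d\rho=(1-B)\delta/\rho$ ([11], Lemma 2.1) give

$$B\le\frac{\rho}{m+\rho},\qquad y\delta=\rho Bu,\qquad v=\rho\frac{dy}{d\rho}=y(1-\delta). \tag{2.1}$$

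Erlang's formula is decreasing and convex in $m$ [15], so

$$0<E(\rho,m-1)-E(\rho,m)\le\frac1{1+\rho}. \tag{2.2}$$

In particular $Bu\le1$, and $u(\rho,m)-u(\rho,m-1)=1-\delta\in(0,1)$.

**Lemma 2.1.** $\delta\le8\rho/u^2$ and $1-\delta\le2(1+u)^2/\rho$.

*Proof.* Let $I=m-N$. For the first bound we may suppose $u^2\ge2\rho$. Then $m-\rho=u-\rho B\ge u-\rho/u\ge u/2$. Since $P(I=i+1)/P(I=i)=(m-i)/\rho$, we have $P(I=i)\ge B$ for $0\le i\le u/2$. Hence $Bu^3/8\le v\le y$, and $\delta=\rho Bu/y\le8\rho/u^2$.

Given $I\ge i$, the variable $I-i$ has mean $u(\rho,m-i)\le u$. Therefore

$$\tfrac12\mathbb E[I(I+1)]=\sum_{i\ge0}\mathbb E(I-i)^+\le u(1+u).$$

Thus $v\le u(1+u)$, and $1-\delta\le u(1+u)/y$. If $B\le\frac12$ then $y\ge\rho/2$. Otherwise $u/y=\delta/(\rho B)\le2/\rho$. Either way the second bound follows. ∎

Write $\partial f(i)=f(i+1)-f(i)$. Let $\beta(0)\ge\dots\ge\beta(m-1)>\beta(m)=0$. Let $\pi$ be the distribution on $\{0,\dots,m\}$ with $(i+1)\pi(i+1)=\beta(i)\pi(i)$, and let $\langle\cdot\rangle$ denote expectation under $\pi$. For any $f$ the equation

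$$i\psi(i-1)-\beta(i)\psi(i)=f(i)-\langle f\rangle,\qquad 0\le i\le m, \tag{2.3}$$

has a unique solution $\psi$ on $\{0,\dots,m-1\}$, given by

$$\pi(i)\beta(i)\psi(i)=\sum_{l>i}\pi(l)(f(l)-\langle f\rangle)=-\sum_{l\le i}\pi(l)(f(l)-\langle f\rangle). \tag{2.4}$$

Summation by parts shows that $\operatorname{cov}_\pi(f,G)=\langle\beta\psi\,\partial G\rangle$ for any $G$.

**Lemma 2.2.**

(i) $\|\psi\|_\infty\le\|\partial f\|_\infty$, and $\psi\ge0$ if $f$ is increasing.

(ii) $|\psi(i)|\le6\|f\|_\infty\max(\beta(i),i+1)^{-1/2}$.

(iii) $|\partial\psi(i)|\le6(2+\|\partial\beta\|_\infty)\|\partial f\|_\infty\max(\beta(i+1),i+1)^{-1/2}$ for $i\le m-2$.

*Proof.* Differencing (2.3) gives

$$(1-\partial\beta(i))\psi(i)+i\,\partial\psi(i-1)-\beta(i+1)\,\partial\psi(i)=\partial f(i),\qquad 0\le i<m. \tag{2.5}$$

As $\partial\beta\le0$, evaluation at a maximum and at a minimum of $\psi$ proves (i).

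For (ii) let $b=\max(\beta(i),i+1)$ and $P_t=\prod_{s=1}^t(1+s/b)^{-1}$. If $b=\beta(i)$ then $\pi(i-t)\le\pi(i)P_t$. If $b=i+1$ then $\pi(i+1+t)\le\pi(i+1)P_t$ and $\pi(i)\beta(i)=b\pi(i+1)$. In both cases (2.4) gives $|\psi(i)|\le2\|f\|_\infty b^{-1}\sum_{t\ge0}P_t$. Factors with $s\ge\sqrt b$ are at most $(1+b^{-1/2})^{-1}$, so $\sum_tP_t\le\lceil\sqrt b\rceil+\sqrt b\le3\sqrt b$.

By (2.5), $\partial\psi$ solves an equation of the form (2.3) on $\{0,\dots,m-1\}$, with rates $\beta(i+1)$ and right-hand side $\partial f-(1-\partial\beta)\psi$. So (iii) follows from (i) and (ii). ∎

**Lemma 2.3.** For fixed $m\ge1$, $|dv/dy|\le1+2\sqrt\rho$.

*Proof.* Take $\beta(i)=\rho$ for $i<m$, and $f(i)=i$. Then $0\le\beta\psi\le\rho$ and $\langle\beta\psi\rangle=v$. The distributions of $N$ form an exponential family in $\log\rho$, so

$$v\,\frac{dv}{dy}=\operatorname{cov}(N,(N-y)^2)=\langle\beta\psi\,(2(i-y)+1)\rangle .$$

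By the Cauchy–Schwarz inequality this is at most $v+2\sqrt{\rho v}\sqrt v$ in modulus. ∎

## 3. A variance inequality

In Sections 3–6 we assume (1.5) and $\varepsilon\le1/(4\ell^2M)$. The symbol $\lesssim$ denotes inequality up to a factor depending only on $\ell$ and $M$. Note that $a_k\le(1+M)C_k$.

Let $J=\{k:\theta_k\le\varepsilon\}$. For $k\notin J$ both $a_k^{-1}$ and $\min(z_k^2,z_k^{-2})$ are at most $\varepsilon$. Put $\omega_k=a_k^{-1/2}$ for $k\in J$, and $\omega_k=a_k^{-1}$ otherwise. Since $\nu_{jk}\le Ma_j$, for all $j\ne k$

$$\frac{\nu_{jk}}{a_ja_k}\le\omega_k\frac{\nu_{jk}}{a_j}\le a_k\omega_k^2\frac{\nu_{jk}}{a_j}\le M\varepsilon. \tag{3.1}$$

We begin with a familiar comparison (cf. [17]).

**Lemma 3.1.** We have $\nu_k\le\rho_k\le\bar\nu_k$. For any set of links $r$, the probability that each has a free circuit is at least $(1+M)^{-|r|}$.

*Proof.* Let $N_k$ be the occupancy of link $k$. By detailed balance, for $i<C_k$,

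$$\nu_kP(N_k=i)\le(i+1)P(N_k=i+1)\le\bar\nu_kP(N_k=i).$$

So $N_k$ lies stochastically between the occupancies of isolated links offered $\nu_k$ and $\bar\nu_k$. This gives the first claim, and with (2.1) it gives $P(N_k<C_k)\ge(1+M)^{-1}$. The latter bound holds whatever the capacities of the other links. Conditioning a link to have a free circuit reduces its capacity by one, and the second claim follows. ∎

We now smooth the capacity constraints. Declare each single-link call *hidden* with probability $\frac12$, and call all other calls *visible*. The hidden traffic on link $k$ has rate $h_k=\nu_k/2$, so that $a_k=1+2h_k$. Give hidden calls no revenue, and double the revenue of visible single-link calls. This leaves $W(\nu;C)$ unchanged for every $C$.

Until the end of Section 5, the symbols $\nu_r$, $\lambda_r$ and $w_r$ refer to visible calls. The quantities $a_k$, $\bar\nu_k$, $\nu_{jk}$, $y_k$, $\rho_k$, $\delta_k$ and $c_k$ keep their values. Each side of (1.7) changes by a factor of at most two.

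Let $x_r$ count the visible calls on route $r$, and let $X_k=\sum_{r\ni k}x_r$. The distribution of $x$ is proportional to

$$\prod_r\frac{\nu_r^{x_r}}{x_r!}\ \prod_k\ \sum_{i=0}^{C_k-X_k}\frac{h_k^i}{i!}.$$

Put $p_k(i)=1-E(h_k,C_k-i)$ for $i<C_k$, and $p_k(i)=0$ for $i\ge C_k$. By (2.2), $d_k=-\partial p_k$ satisfies $0\le d_k\le2/a_k$. A function attached to link $k$ is evaluated at $X_k$ unless another argument is shown. For a set of links $r$ write $p_r=\prod_{k\in r}p_k$ and $\bar p_r=\mathbb Ep_r$. With $e_r$ the unit vector of route $r$, we have for any $G$

$$\mathbb E[x_rG(x)]=\nu_r\mathbb E[p_rG(x+e_r)]. \tag{3.2}$$

In particular $\lambda_r=\nu_r\bar p_r$, and $\nu_r\lesssim\lambda_r$ by Lemma 3.1.

Replacing $C$ by $C-1_r$ multiplies the distribution of $x$ by $p_r/\bar p_r$. From this and (3.2),

$$c_r^*=-\operatorname{cov}(p_r,w\cdot x)/\bar p_r,\qquad \operatorname{cov}(x_r,w\cdot x)=\lambda_r(w_r-c_r^*). \tag{3.3}$$

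The first identity holds for every set of links, and the second for $r\in R$.

For a vector $\xi$ indexed by routes and a vector $t$ indexed by links define

$$\|\xi\|^2=\sum_r\lambda_r\xi_r^2,\qquad |t|_a^2=\sum_ka_kt_k^2,\qquad S_k(\xi)=\sum_{r\ni k}\lambda_r\xi_r .$$

The Cauchy–Schwarz inequality and (1.5) give two bounds that we use repeatedly:

$$\sum_ka_k^{-1}\Big(\sum_{r\ni k}\nu_r|\xi_r|\Big)^2\lesssim\|\xi\|^2,\qquad \sum_r\nu_r\Big(\sum_{k\in r}|t_k|\Big)^2\lesssim|t|_a^2. \tag{3.4}$$

The hidden traffic carried on link $k$ is $h_k\bar p_k$. With $\mu_k=\delta_k/y_k$, Equations (1.3) therefore become

$$c_k=g_kS_k(s),\qquad s_r=w_r-\sum_{k\in r}c_k,\qquad g_k=\frac{\mu_k}{1-\delta_k+\mu_kh_k\bar p_k}. \tag{3.5}$$

Let $(\Gamma\xi)_r=\sum_{k\in r}g_kS_k(\xi)$. This operator is self-adjoint and non-negative for the norm $\|\cdot\|$, and (3.5) amounts to $s+\Gamma s=w$. Hence (1.3) has a unique solution, and $\|s\|\le\|w\|$.

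Write $\nabla_rG(x)=G(x+e_r)-G(x)$. For a family $U=(U_r(x),r\in R)$ define

$$\mathcal DU=\sum_r[x_rU_r(x-e_r)-\nu_rp_rU_r(x)].$$

By (3.2), $\mathcal DU$ has mean zero and

$$\operatorname{cov}(\mathcal DU,G)=\sum_r\nu_r\mathbb E[p_rU_r\nabla_rG]. \tag{3.6}$$

**Lemma 3.2.** For any function $G$ of $x$, $\operatorname{var}G\le2\sum_r\nu_r\mathbb E[p_r(\nabla_rG)^2]$.

*Proof.* Let $U_r=\nabla_rG$. Direct calculation gives

$$\nabla_r\mathcal DU=U_r+\sum_{r'}\Big[x_{r'}\nabla_rU_{r'}(x-e_{r'})-\nu_{r'}p_{r'}(x+e_r)\nabla_rU_{r'}+\nu_{r'}\{p_{r'}-p_{r'}(x+e_r)\}U_{r'}\Big].$$

The product $p_{rr'}=p_r(x)p_{r'}(x+e_r)$ is symmetric in $r$ and $r'$, as is $\nabla_rU_{r'}$. So (3.6) and (3.2) yield

$$\mathbb E(\mathcal DU)^2=\sum_r\nu_r\mathbb E[p_rU_r^2]+\sum_{r,r'}\nu_r\nu_{r'}\mathbb E\big[p_{rr'}(\nabla_rU_{r'})^2+(p_rp_{r'}-p_{rr'})U_rU_{r'}\big].$$

Let $q_k=d_k/p_k\in[0,1]$, with $0/0=0$. Then $p_{rr'}=p_rp_{r'}\prod_{k\in r\cap r'}(1-q_k)$. Over any set of links,

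$$0\le\sum q_k-\Big[1-\prod(1-q_k)\Big]\le\sum_{j<k}q_jq_k.$$

Consequently

$$\sum_{r,r'}\nu_r\nu_{r'}(p_rp_{r'}-p_{rr'})U_rU_{r'}\ge\sum_kq_k\Big(\sum_{r\ni k}\nu_rp_rU_r\Big)^2-\sum_{j<k}q_jq_k\Big(\sum_{r\ni j,k}\nu_rp_r|U_r|\Big)^2.$$

By (3.1), $q_jq_k\sum_{r\ni j,k}\nu_rp_r\le4\nu_{jk}/(a_ja_k)\le\ell^{-2}$. By the Cauchy–Schwarz inequality, the subtracted term is then at most $\frac12\sum_r\nu_rp_rU_r^2$. Thus $\mathbb E(\mathcal D\nabla G)^2\ge\frac12\mathbb E[G\,\mathcal D\nabla G]$ for all $G$.

The operator $\mathcal D\nabla$ is self-adjoint and non-negative, and its kernel consists of the constants. Its non-zero eigenvalues are therefore at least $\frac12$, which is the assertion. ∎

For a function $G$ of $X\in\mathbb Z_+^K$, let $\partial_j$ be the forward difference in $X_j$, and put

$$[G]^2=\sum_ja_j\|\partial_jG\|_\infty^2.$$

By telescoping, $|\nabla_rG|\le\sum_{j\in r}\|\partial_jG\|_\infty$ and

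$$\Big|\nabla_rG-\sum_{j\in r}\partial_jG\Big|\le\sum_{j,k\in r:\,j<k}\|\partial_j\partial_kG\|_\infty. \tag{3.7}$$

Lemma 3.2 thus has the two consequences

$$\operatorname{var}G\lesssim[G]^2,\qquad \operatorname{var}G\lesssim\sum_ja_j\mathbb E(\partial_jG)^2+\sum_{j\ne k}\nu_{jk}\|\partial_j\partial_kG\|_\infty^2. \tag{3.8}$$

## 4. A link within the network

Fix a link $k$. We drop the subscript where no confusion can arise. Put

$$Q_k=\sum_{r\ni k}\nu_rp_{r-\{k\}},\qquad\sigma_k=\mathbb EQ_k.$$

We compare $X_k$ with the distribution $\pi$ of Section 2 for $m=C_k$ and $\beta=\sigma p$. This is the distribution of the number of visible calls on an isolated link offered visible traffic $\sigma$ and hidden traffic $h$. Note that $2h\le\sigma+h\le\bar\nu_k$.

We have $\|\partial\beta\|_\infty\lesssim1$. We also have $\max(\beta(i+1),i+1)\gtrsim a$. Indeed, either $i+1\ge C/2\gtrsim a$, or else $p(i+1)\gtrsim1$ by (2.1), and then $\beta(i+1)\gtrsim h$. Extend the solution of (2.3) by $\psi(i)=\psi(C-1)$ for $i\ge C$. Lemma 2.2 now gives

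$$\|\psi\|_\infty\lesssim\min(\|\partial f\|_\infty,\,a^{-1/2}\|f\|_\infty),\qquad\|\partial\psi\|_\infty\lesssim a^{-1/2}\|\partial f\|_\infty. \tag{4.1}$$

Further,

$$[Q_k]^2\le4\sum_{j\ne k}\nu_{jk}^2/a_j\lesssim\theta_ka_k. \tag{4.2}$$

**Lemma 4.1.** Let $f$ be a function of $X_k$, and $G$ a function of $(X_j,j\ne k)$. Then

$$|\operatorname{cov}(f,G)|\lesssim\sqrt{\theta_k}\,\|f\|_\infty[G],\qquad|\mathbb Ef-\langle f\rangle|\lesssim\theta_k\min(\|f\|_\infty,\sqrt{a_k}\,\|\partial f\|_\infty).$$

*Proof.* Let $U_r=\psi(X_k)$ if $k\in r$, and $U_r=0$ otherwise. By (2.3),

$$f-\langle f\rangle=\mathcal DU+p\psi\,(Q_k-\sigma).$$

Hence, by (3.6), (3.8) and (4.2),

$$|\operatorname{cov}(f,G)|\lesssim\|\psi\|_\infty\Big(\sum_{j\ne k}\nu_{jk}\|\partial_jG\|_\infty+[Q_k][G]\Big)\lesssim\|\psi\|_\infty\sqrt{\theta_ka_k}\,[G].$$

With (4.1) this is the first bound. Next, $\mathbb Ef-\langle f\rangle=\operatorname{cov}(p\psi,Q_k)$. By the first bound and (4.2), this is $\lesssim\theta_k\sqrt{a_k}\|\psi\|_\infty$ in modulus. Apply (4.1) again. ∎

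Consider now an isolated link of capacity $C_k$, offered a positive traffic $\rho\in[2h,\bar\nu_k]$. Regard $\delta$ and $\mu$ as functions of $y$. For $q\in[(1+M)^{-1},1]$ define

$$g(y,q)=\frac{\mu}{1-\delta+\mu hq}.$$

By Lemma 3.1, $g_k=g(y_k,\bar p_k)$.

**Lemma 4.2.** In this range $\mu\lesssim1/a$, $\ 1-\delta+\mu hq\gtrsim1$, and

$$|g(y,q)-g(y',q')|\lesssim a^{-3/2}|y-y'|+a^{-1}|q-q'|.$$

*Proof.* We have $1-B\gtrsim1$, so (2.2) gives $\mu\lesssim1/(1+\rho)\le1/a$.

Suppose $2h\ge1$. Then $h$, $\rho$ and $y$ are all of order $a$, so $1-\delta+\delta hq/y\gtrsim1$. Since $\mu=1/y-v/y^2$, Lemma 2.3 gives $|d\mu/dy|\lesssim a^{-3/2}$.

Suppose $2h<1$. Then $a\le2$, $\rho\le2M$, and $1-\delta\ge1/(1+\rho)\gtrsim1$. Here $dy/d\rho=(1-B)(1-\delta)\gtrsim1$. Also $1-\mu=(1-E(\rho,C-1))/(1-B)$, and Erlang's formula has derivative at most one, so $|d\mu/d\rho|\lesssim1$. Again $|d\mu/dy|\lesssim a^{-3/2}$.

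In both cases $|d\delta/dy|=|\mu+y\,d\mu/dy|\lesssim a^{-1/2}$. The last claim follows on differentiating $g$. ∎

The cost relation for link $k$ will come from the function

$$Y_k(i)=a_k\big(p_k(i)/\bar p_k+g_ki\big).$$

**Lemma 4.3.** There are functions $\psi_k$ and $Z_k$ on $\mathbb Z_+$ such that, with $\phi_k=p_k\psi_k$,

$$Y_k(i)=i\psi_k(i-1)-\sigma_k\phi_k(i)+Z_k(i),\qquad0\le i\le C_k, \tag{4.3}$$

and

$$\|\psi_k\|_\infty\lesssim1,\quad\|\partial\phi_k\|_\infty\lesssim\omega_k,\quad|\mathbb E\phi_k|\lesssim\varepsilon,\quad\|\partial Z_k\|_\infty\lesssim1,\quad\mathbb E|\partial Z_k|\lesssim\varepsilon.$$

If $k\notin J$ then $\psi_k=0$ and $\operatorname{var}(p_kd_k)\lesssim\varepsilon/a_k^2$.

*Proof.* Suppose first that $k\in J$. Let a superscript $\circ$ mark quantities for the isolated link offered $\sigma+h$. Given its total occupancy $N$, the number of visible calls is binomial with success probability $\gamma=\sigma/(\sigma+h)$. From (2.1),

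$$\operatorname{var}_\pi(i)=\gamma y^\circ(1-\gamma\delta^\circ),\qquad\operatorname{cov}_\pi(p,i)=\gamma\operatorname{cov}(1_{\{N<C\}},N)=-\gamma\delta^\circ\langle p\rangle.$$

Also $1-\gamma\delta^\circ=1-\delta^\circ+\mu^\circ h\langle p\rangle$. Hence $f(i)=a(p(i)/\bar p+g^\circ i)$ is uncorrelated with $i$ under $\pi$ if we choose

$$g^\circ=g(y^\circ,\langle p\rangle)\,\langle p\rangle/\bar p.$$

Apply Lemma 4.1 to $p$, and to $i+hp(i)$, whose two means are $y_k$ and $y^\circ$. We obtain $|\bar p-\langle p\rangle|\lesssim\varepsilon$ and $|y_k-y^\circ|\lesssim\varepsilon\sqrt a$. By Lemma 4.2, $|g_k-g^\circ|\lesssim\varepsilon/a$.

Let $\psi_k$ solve (2.3) for this $f$, and let $Z_k(i)=\langle f\rangle+a(g_k-g^\circ)i$. Then (4.3) holds and $|\partial Z_k|\lesssim\varepsilon$. Since $\|\partial f\|_\infty\lesssim1$, (4.1) gives the bounds on $\psi_k$ and $\partial\phi_k$. Finally $\sigma\langle\phi_k\rangle=\operatorname{cov}_\pi(f,i)=0$, so $|\mathbb E\phi_k|\lesssim\varepsilon$ by Lemma 4.1.

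Suppose next that $k\notin J$. Then $a\ge4$, and $h$, $y_k$, $\rho_k$ are all of order $a$. Take $\psi_k=0$ and $Z_k=Y_k$, so that

$$\partial Z_k=\frac a{h\bar p}\,(g_kh\bar p-hd).$$

Both $g_kh\bar p$ and $hd$ lie in $[0,1]$, so $\|\partial Z_k\|_\infty\lesssim1$. We show that on average they lie within $O(\varepsilon)$ of the same endpoint.

Write $\bar u=C-y_k$. By (3.5) and Lemmas 4.2 and 2.1,

$$g_kh\bar p\lesssim\delta_k\lesssim a/\bar u^2,\qquad1-g_kh\bar p\lesssim1-\delta_k\lesssim(1+\bar u)^2/a. \tag{4.4}$$

Let $I=u(h,C-X_k)$. This is the conditional mean number of idle circuits given $x$, so $\mathbb EI=\bar u$. For $X_k<C$ we have $hd=\delta(h,C-X_k)$. A unit increase in $X_k$ then lowers $I$ by $1-hd\le\min(1,2(1+I)^2/h)$, and so changes $1/(1+I)$ by at most $4/h$. By (3.8),

$$\operatorname{var}I\lesssim a,\qquad\operatorname{var}\frac1{1+I}\lesssim\frac1a. \tag{4.5}$$

Lemma 2.1 and Chebyshev's inequality give

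$$\mathbb E[hd]\le P(I<\bar u/2)+32h/\bar u^2\lesssim a/\bar u^2. \tag{4.6}$$

By Jensen's inequality $\mathbb E(1+I)^{-1}\ge(1+\bar u)^{-1}$. So (4.5) gives $P(1+I>2(1+\bar u))\lesssim(1+\bar u)^2/a$. By (3.2), $C\,P(X_k=C)\le\bar\nu_kp(C-1)=\bar\nu_k/(1+h)\lesssim1$, so $P(X_k=C)\lesssim1/a$. Outside these two events Lemma 2.1 bounds $1-hd$ by $8(1+\bar u)^2/h$. Thus

$$\mathbb E[1-hd]\lesssim(1+\bar u)^2/a. \tag{4.7}$$

As $k\notin J$, one of $a/\bar u^2$ and $(1+\bar u)^2/a$ is at most $2\varepsilon$. So (4.4), (4.6) and (4.7) give $\mathbb E|\partial Z_k|\lesssim\varepsilon$.

Lastly, $apd=\bar p\,(ag_kp-p\,\partial Z_k)$. Here $ag_k\lesssim1$, $\operatorname{var}p\lesssim1/a\le\varepsilon$ and $\mathbb E(\partial Z_k)^2\lesssim\varepsilon$. This proves the variance bound. ∎

## 5. The main result

We construct an approximate solution $U$ of $\mathcal DU=w\cdot x-\mathbb E[w\cdot x]$. The remainder will have standard deviation of order $\sqrt\varepsilon$. Its covariance with linear functions of $x$ will be of order $\varepsilon$.

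Given a route vector $\xi$ and a link vector $t$, put

$$U_r=\xi_r+\sum_{k\in r}t_k\psi_k,\qquad b_r=|\xi_r|+\sum_{k\in r}|t_k|,\qquad A^2=\|\xi\|^2+|t|_a^2.$$

Then $|U_r|\lesssim b_r$ and $\sum_r\nu_rb_r^2\lesssim A^2$. Define a function of $X\in\mathbb Z_+^K$ by

$$F=\sum_r\nu_rp_rU_r-\sum_k\big[S_k(\xi)p_k/\bar p_k+t_k\sigma_k\phi_k-t_kZ_k\big].$$

By (4.3), on the state space

$$\mathcal DU+F=\xi\cdot x+\sum_k\big[t_kY_k-S_k(\xi)p_k/\bar p_k\big]. \tag{5.1}$$

The terms of $\sum_r\nu_rp_rU_r$ that involve $X_j$ add up to

$$T_j=\sum_{r\ni j}\nu_rp_rU_r=p_jV_j+t_j\phi_jQ_j,\qquad V_j=\sum_{r\ni j}\nu_rp_{r-\{j\}}\Big(\xi_r+\sum_{k\in r-\{j\}}t_k\psi_k\Big).$$

Neither $V_j$ nor $Q_j$ depends on $X_j$. With $\alpha_j=\mathbb EV_j-S_j(\xi)/\bar p_j$ we therefore have

$$\partial_jF=t_j\,\partial Z_j+t_j(Q_j-\sigma_j)\,\partial\phi_j-d_j(V_j-\mathbb EV_j)-d_j\alpha_j. \tag{5.2}$$

**Lemma 5.1.**

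$$\sum_ja_j^{-1}[V_j]^2\lesssim\varepsilon A^2,\qquad\sum_{j\ne k}\nu_{jk}\|\partial_j\partial_kF\|_\infty^2\lesssim\varepsilon^2A^2.$$

*Proof.* Each product in $p_rU_r=\xi_rp_r+\sum_{l\in r}t_l\phi_lp_{r-\{l\}}$ contains at most one factor $\phi$, and the same is true of $V_j$. So for $j\ne k$

$$\|\partial_kV_j\|_\infty\lesssim\omega_k\sum_{r\ni j,k}\nu_rb_r,\qquad\|\partial_j\partial_kF\|_\infty\lesssim\Big(\frac{\omega_k}{a_j}+\frac{\omega_j}{a_k}\Big)\sum_{r\ni j,k}\nu_rb_r.$$

Now use $(\sum_{r\ni j,k}\nu_rb_r)^2\le\nu_{jk}\sum_{r\ni j,k}\nu_rb_r^2$ and (3.1), and sum over $j$ and $k$. Each route is counted at most $\ell^2$ times. ∎

Define the route vector $\tau$ by $\mathbb E[p_rU_r]=\bar p_r(\xi_r+\tau_r)$.

**Lemma 5.2.** $\|\tau\|\lesssim\varepsilon A$ and $\sum_ja_j^{-1}\alpha_j^2\lesssim\varepsilon^2A^2$.

*Proof.* For any route vector $\zeta$,

$$\sum_r\lambda_r\zeta_r\tau_r=\sum_{k\in J}t_k\mathbb E[\phi_kG_k],\qquad G_k=\sum_{r\ni k}\nu_r\zeta_rp_{r-\{k\}}.$$

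By Lemmas 4.1 and 4.3, $|\mathbb E[\phi_kG_k]|\lesssim\sqrt\varepsilon\,[G_k]+\varepsilon\|G_k\|_\infty$. The function $G_k$ is the $V_k$ belonging to the pair $(\zeta,0)$. So Lemma 5.1 and (3.4) bound the sum by a constant times $\varepsilon|t|_a\|\zeta\|$. Take $\zeta=\tau$ to obtain the first claim.

The two expressions for $T_j$ have equal means, so

$$\bar p_j\alpha_j=S_j(\tau)-\operatorname{cov}(p_j,V_j)-t_j\mathbb E[\phi_jQ_j].$$

We have $|\operatorname{cov}(p_j,V_j)|\lesssim\sqrt\varepsilon\,[V_j]$. For $j\in J$ this is Lemma 4.1. For $j\notin J$ it follows from (3.8), since $\operatorname{var}p_j\lesssim\varepsilon$. Also $|\mathbb E[\phi_jQ_j]|\lesssim\varepsilon a_j$, by (4.2) and Lemmas 4.1 and 4.3. The second claim now follows from the first, together with (3.4) and Lemma 5.1. ∎

**Lemma 5.3.** We have $\operatorname{var}F\lesssim\varepsilon A^2$. If primes denote the objects belonging to a second pair $(\xi',t')$, then $|\operatorname{cov}(F,\mathcal DU')|\lesssim\varepsilon AA'$.

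*Proof.* The second term of (5.2) vanishes unless $j\in J$. So (3.8), (4.2) and Lemmas 4.3, 5.1 and 5.2 give

$$\sum_ja_j\mathbb E(\partial_jF)^2\lesssim\sum_j\big(\varepsilon a_jt_j^2+a_j^{-1}[V_j]^2+a_j^{-1}\alpha_j^2\big)\lesssim\varepsilon A^2. \tag{5.3}$$

With (3.8) and Lemma 5.1, this proves the first claim.

By (3.6) and (3.7), $\operatorname{cov}(F,\mathcal DU')$ differs from $\sum_j\mathbb E[T_j'\,\partial_jF]$ by at most a constant times

$$\sum_{j\ne k}\|\partial_j\partial_kF\|_\infty\sum_{r\ni j,k}\nu_rb_r'\lesssim\Big(\sum_{j\ne k}\nu_{jk}\|\partial_j\partial_kF\|_\infty^2\Big)^{1/2}A'\lesssim\varepsilon AA'.$$

Let $f_j=p_j\mathbb EV_j'+t_j'\sigma_j\phi_j$, a function of $X_j$ alone. Then

$$T_j'-f_j=p_j(V_j'-\mathbb EV_j')+t_j'\phi_j(Q_j-\sigma_j),$$

so $\sum_ja_j^{-1}\mathbb E(T_j'-f_j)^2\lesssim\varepsilon A'^2$ by (4.2) and Lemma 5.1. By (5.3), replacing $T'_j$ by $f_j$ introduces a further error $\lesssim\varepsilon AA'$.

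It remains to bound $\sum_j\mathbb E[f_j\,\partial_jF]$. Put $n_j=\sum_{r\ni j}\nu_rb_r'$. Then $|\mathbb EV_j'|$ and $\|f_j\|_\infty$ are $\lesssim n_j$, and $\sum_jn_j^2/a_j\lesssim A'^2$. By (5.2),

$$\mathbb E[f_j\,\partial_jF]=t_j\mathbb E[f_j\,\partial Z_j]+t_j\operatorname{cov}(f_j\,\partial\phi_j,Q_j)-\operatorname{cov}(f_jd_j,V_j)-\alpha_j\mathbb E[f_jd_j].$$

We bound the moduli of the four terms in turn. The first is $\lesssim\varepsilon n_j|t_j|$ by Lemma 4.3. So is the second, by Lemma 4.1 and (4.2). The third is $\lesssim\sqrt\varepsilon\,n_j[V_j]/a_j$. For $j\in J$ this is Lemma 4.1; for $j\notin J$ we have $f_j=p_j\mathbb EV_j'$, and we use the last assertion of Lemma 4.3. The fourth is $\lesssim n_j|\alpha_j|/a_j$. Summing over $j$, the Cauchy–Schwarz inequality and Lemmas 5.1 and 5.2 give a total $\lesssim\varepsilon AA'$. ∎

**Theorem 5.4.** Suppose that (1.5) holds and that $\varepsilon\le1/(4\ell^2M)$. Then for every $w$ Equations (1.3) have a unique solution $c$, and it satisfies (1.7) with $\kappa$ depending only on $\ell$ and $M$.

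*Proof.* Existence and uniqueness were shown after (3.5). Choose $\xi'=s$ and $t_k'=S_k(s)/a_k$, so that $A'\lesssim\|w\|$. For this pair the right-hand side of (5.1) is $s\cdot x+\sum_kc_kX_k$. Thus

$$\mathcal DU'+F'=w\cdot x.$$

For an arbitrary pair $(\xi,t)$, Lemma 5.3 now gives

$$|\operatorname{cov}(F,w\cdot x)|\le|\operatorname{cov}(F,\mathcal DU')|+(\operatorname{var}F\,\operatorname{var}F')^{1/2}\lesssim\varepsilon A\|w\|.$$

By (3.6), $\operatorname{cov}(\mathcal DU,w\cdot x)=\sum_r\lambda_rw_r(\xi_r+\tau_r)$. By Lemma 5.2 the contribution of $\tau$ is also $\lesssim\varepsilon A\|w\|$.

Put $s_r^*=w_r-c_r^*$. Take the covariance of (5.1) with $w\cdot x$, and evaluate the right-hand side by (3.3). We obtain

$$\Big|\sum_r\lambda_r\xi_r\Big(\sum_{k\in r}c_k^*-c_r^*\Big)+\sum_ka_kt_k\big(g_kS_k(s^*)-c_k^*\big)\Big|\lesssim\varepsilon A\|w\|.$$

Since $\xi$ and $t$ are arbitrary, the residuals

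$$\eta_r=c_r^*-\sum_{k\in r}c_k^*,\qquad\eta_k'=c_k^*-g_kS_k(s^*)$$

satisfy $\|\eta\|+|\eta'|_a\lesssim\varepsilon\|w\|$.

Now $(s^*+\Gamma s^*)_r=w_r-\eta_r-\sum_{k\in r}\eta_k'$, while $s+\Gamma s=w$. As $\Gamma$ is non-negative, (3.4) gives $\|s^*-s\|\lesssim\varepsilon\|w\|$. This bounds the first sum in (1.7).

Finally, $c_k^*-c_k=\eta_k'+g_kS_k(s^*-s)$, and $g_k\lesssim1/a_k$ by Lemma 4.2. So (3.4) bounds the second sum. ∎

## 6. Local computation of the prices

We return to the original meanings of $\nu_r$, $\lambda_r$ and $w_r$. Write $f(c)$ for the right-hand side of (1.3), and define

$$c^{(0)}=0,\qquad c^{(n+1)}=(1-\ell^{-1})c^{(n)}+\ell^{-1}f(c^{(n)}).$$

In each round a link exchanges information only with the routes through it. For a link vector $t$ let

$$\operatorname{err}(t)^2=\sum_r\lambda_r\Big(c_r^*-\sum_{k\in r}t_k\Big)^2+\sum_ky_k(c_k^*-t_k)^2.$$

**Theorem 6.1.** Under the hypotheses of Theorem 5.4 there is a constant $\kappa=\kappa(\ell,M)$ with the following properties.

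(i) $\operatorname{err}(c^{(n)})\le\kappa(\varepsilon+e^{-n/\kappa})\|w\|$.

(ii) Let $\zeta\le1/\kappa$, and suppose $|\tilde\lambda_r/\lambda_r-1|\le\zeta$ and $|\tilde\delta_k-\delta_k|\le\zeta$ for all $r$ and $k$. If $\tilde c$ solves (1.3) with coefficients $\tilde\delta_k$, $\tilde\lambda_r$ and $\tilde y_k=\sum_{r\ni k}\tilde\lambda_r$, then $\operatorname{err}(\tilde c)\le\kappa(\varepsilon+\zeta)\|w\|$.

*Proof.* Put $|t|_y^2=\sum_ky_kt_k^2$ and $|t|_\mu^2=\sum_kt_k^2/\mu_k$, so that $|t|_y\le|t|_\mu$. By Theorem 5.4,

$$\operatorname{err}(t)\lesssim\varepsilon\|w\|+|t-c|_y.$$

The linear map $Ht=t-f(t)+f(0)$ is self-adjoint for $|\cdot|_\mu$, with quadratic form

$$\sum_k(1-\delta_k)t_k^2/\mu_k+\sum_r\lambda_r\Big(\sum_{k\in r}t_k\Big)^2.$$

This is at most $\ell|t|_\mu^2$. On keeping only the single-link routes, Lemma 4.2 shows that it is $\gtrsim|t|_\mu^2$. Each round therefore multiplies $|c^{(n)}-c|_\mu$ by at most a factor bounded away from one. Also $Hc=f(0)$ and $|f(0)|_\mu^2\le\ell\|w\|^2$, so $|c|_\mu\lesssim\|w\|$. This proves (i).

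For (ii), each coefficient $\delta_k\lambda_r/y_k$ is altered by $\lesssim\zeta\lambda_r/y_k$. Hence $b=H(\tilde c-c)=\tilde c-f(\tilde c)$ satisfies $|b|_y\lesssim\zeta(\|w\|+|\tilde c|_y)$.

Write $H=H_0+H_1$, where

$$(H_1t)_k=\mu_k\sum_{r\ni k,\,|r|>1}\lambda_r\sum_{j\in r}t_j.$$

Then $H_0$ is diagonal with entries $\gtrsim1$, and $|H_1t|_\mu\le\ell|t|_y$. The identity $H^{-1}b=H_0^{-1}b-H^{-1}H_1H_0^{-1}b$ gives

$$|\tilde c-c|_y\lesssim|b|_y\lesssim\zeta(\|w\|+|\tilde c-c|_y).$$

For small $\zeta$ the last term can be absorbed on the left. ∎

*Remarks.* Outside light traffic, Theorem 4.1 of [11] uses a damping constant below $1/K$. Here the damping constant and the rate of convergence do not involve $K$. Part (ii) applies in particular to the fixed-point prices: under our hypotheses they are accurate whenever (1.4) predicts every $\lambda_r$ and $\delta_k$ accurately.

## 7. Discussion

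We first evaluate $\varepsilon$ in three settings.

*Bounded loads.* If $|r|\le\ell$ and $\bar\nu_k\le M$ throughout, then (1.5) holds for any capacities, and $\varepsilon\le\max\nu_{jk}$. This is the usual diverse routing regime, with no restriction on the size or shape of the network.

*The star network.* In the symmetric network of [11], Section 6, condition (1.5) gives $\varepsilon\le M/(K-1)$. This is uniform in the capacity and includes critical load. For any revenues with $|w_r|\le1$, and $K$ large, (1.7) gives $|c_k^*-c_k|=O(K^{-1/2})$ at every link.

*Large capacities.* Fix $K$ and $R$, with a single-link route on every link, and let $\nu$ and $C$ be proportional to $N$. Suppose that, for some $b>0$, each link either has $C_k-y_k\ge bN$ or is full with probability at least $b$. Then $\varepsilon=O(1/N)$.

This is immediate for links of the first kind. For the second kind, Lemma 3.2 needs only $\nu_{jk}/(a_ja_k)\le1/(4\ell^2)$, so (4.5) holds for large $N$. The inequality $Bu\le1$ gives $1/(1+I)\ge(1-p_k)/2$, whose mean is at least $b/2$. Hence $q=P(I>4/b)=O(1/N)$. Then $\bar u\le4/b+\bar uq+(q\operatorname{var}I)^{1/2}$, so $\bar u=O(1)$ and $z_k^2=O(1/N)$.

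Two examples mark the limits of Theorem 5.4.

*Example 1 (the order is best possible).* Take two links of unit capacity and the single route $r=\{1,2\}$, with rate $\nu\le1/16$ and $w_r=1$. The hypotheses hold with $\ell=2$, $M=1$ and $\varepsilon=\nu$. With $\delta=\nu/(1+\nu)$ we find $c_r^*=\delta$ and $c_1=c_2=\delta/(1+\delta)$. Thus

$$c_1+c_2-c_r^*=\frac{\delta(1-\delta)}{1+\delta}\sim\varepsilon\quad\text{as }\nu\to0,$$

and $\varepsilon^2$ in (1.7) cannot be replaced by $o(\varepsilon^2)$.

*Example 2 (fixed-point prices can be wrong).* Let $b=25/4$, and arrange links of unit capacity in levels $0,1,\dots,n$, with $n\ge2$ even. Level $0$ consists of link $0$. Each link at a level $l<n$ starts $D$ routes of rate $b/D$, each made up of that link and two new links at level $l+1$. Let $q\in(0,1)$ solve

$$1/q=1+bq^2(1+1/D).$$

Offer single-link traffic $bq^2$ to each link at level $n$, and $bq^2/D$ to link $0$. Then (1.5) holds with $\ell=3$ and $M=13$, and $\varepsilon\le b/D$. Let $w_r=1$ if $0\in r$, and $w_r=0$ otherwise.

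By construction, the solution of (1.4), which is unique [10], is $B_k=1-q$ for all $k$. The fixed-point prices $\hat c$ and surplus values $\hat s$ satisfy $q\hat c_k=\sum_{r\ni k}\hat\lambda_r\hat s_r$. The argument following (3.5) gives $\sum_r\hat\lambda_r\hat s_r^2\le\sum_r\hat\lambda_rw_r^2\le1$, and so $\sum_k\hat c_k^2\le3/q^2$. The equation for link $0$ then yields, uniformly in $n$,

$$\hat c_0=\sum_{r\ni0}\hat\lambda_r\Big(1-\sum_{j\in r-\{0\}}\hat c_j\Big)=1-q+O(D^{-1/2}).$$

The exact cost $c_0^*$ is the probability that link $0$ is busy. Let $\Phi(x)=1/(1+bx^2)$. Consider a link at level $l\ge1$ in the subnetwork formed by it and its descendants. Conditioning on which call, if any, occupies it, we find by induction that it is free with probability $\Phi^{n-l+1}(q)$. Hence

$$1-c_0^*=\big[1+bq^2/D+b\,\Phi^n(q)^2\big]^{-1}.$$

The difference $x-\Phi(\Phi(x))$ has the sign of $(bx^3+x-1)(bx^2-bx+1)$. The real roots of this polynomial are $1/5$, $4/5$ and the fixed point $q_*$ of $\Phi$, and $1/5<q<q_*<1/2$. As $\Phi\circ\Phi$ is increasing, $\Phi^n(q)$ decreases to $1/5$ along even $n$. Letting $n\to\infty$ and then $D\to\infty$, we obtain

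$$\varepsilon\to0,\qquad c_0^*\to\tfrac15,\qquad\hat c_0\to1-q_*>\tfrac12 .$$

Since $\|w\|\le1$, the fixed-point prices violate (1.7). By Theorem 5.4, the measured price $c_0$ is within $O(1/D)$ of $c_0^*$.

Some questions remain. The bound (1.7) is in mean square, and when revenue is spread over a very large network it allows large errors on a few routes. We have not tried to make $\kappa$ small. Nor have we treated alternative routing, or large links without single-link traffic.
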